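# Separation-network synthesis: how far can a single sequence be from the global optimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

A globally optimal separation network may contain several separators of one type, and it may be considerably cheaper than any ordinary separation sequence with bypasses. This work asks how large that advantage can become. The separators are sharp, and each costs its mass load times a degree of difficulty depending only on its type.

For one feed-stream and one ranked list of components, the worst-case ratio of the best sequence to the global optimum is exactly 2 when the degrees of difficulty are equal. It lies between 4.28 and $2e\approx5.44$ when they are arbitrary. The upper bounds hold for any numbers of components and products, and they are met in expectation by an algorithm that selects the sequence without seeing the products. With $m$ classes of separators, each having its own ranked list, the worst-case ratio is of order $m$.

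Exact optimality takes many more separators. For one feed-stream, one list of $n$ components and an unrestricted number of products, an optimal network needs $n(n-1)/2$ separators in the worst case, and a smallest rigorous super-structure has $\Theta(n^3)$.

*Keywords:* Process synthesis; Separation sequence; Bypass; Rigorous super-structure; Worst-case analysis

## 1. Introduction

Kovács, Ercsey, Friedler and Fan (2000) solved the separation-network synthesis (SNS) problem with linear costs by means of a rigorous super-structure, i.e. one containing an optimal network for every instance. Their optima improve on those of Quesada and Grossmann (1995), but they can be much more elaborate. One saves 15% by employing 11 separators instead of five. It has been known for some time that repeated separators can be profitable (Kovács, Ercsey, Friedler & Fan, 1998).

Examples do not reveal whether such savings remain moderate for large problems. Could the best simple design be a hundred times as costly as the optimum? No bound independent of the problem data seems to have been given. The present work establishes one for the simplest design, a single sequence with bypasses, and shows that it is best possible for one ranked list with equal degrees of difficulty. It then determines how many separators exact optimality can require.

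## 2. Sequences with bypasses

The class of problems is stated first. An algorithm generating a sequence follows, together with upper and lower bounds on the cost.

### 2.1. Networks, plans and sequences

Let $C=\{1,\dots,n\}$, $n\ge2$, be the set of components. There are $m$ classes of separators, each with its own ranked list of $C$. The case $m=1$ is that of Kovács et al. (2000); several classes were treated by Heckl, Kovács, Friedler, Fan and Liu (2007).

A *type* $t$ consists of a class and one of the $n-1$ gaps in its list. A separator of this type sends the components before the gap to its top outlet and the others to its bottom outlet. Type $t$ *splits* a set $I\subseteq C$ if $I$ has components on both sides of the gap.

A separator of type $t$ costs $d(t)>0$ times its mass load. Thus, the degree of difficulty does not depend on the non-key components, as in all four examples of Kovács et al. (2000). Dividers and mixers are free. A *network* is any finite arrangement of these units with finite steady-state flows; recycling is permitted.

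Except in the corollary below, there is one feed-stream. It contains an amount $f_c>0$ of component $c$, and $f(I)=\sum_{c\in I}f_c$. Product $p$ must receive the fraction $r_p(c)$ of component $c$, where $\sum_p r_p(c)=1$. The least cost of a network delivering the products is denoted by OPT.

**Definition.** A *splitting tree* is a binary tree of subsets of $C$ with root $C$. Each internal node $I$ carries a type $t(I)$ that splits it, and its children are the two resulting parts.

- A *plan* is a splitting tree in which every leaf is assigned to a product. Its cost is $\sum_I d(t(I))f(I)$, summed over the internal nodes.
- A *feasible mixture* is a probability distribution on plans under which component $c$ is assigned to product $p$ with probability $r_p(c)$.
- A *sequence* is a splitting tree whose leaves are single components. It is operated with one separator at each internal node and one divider at each node. The divider feeds the separator of its node, if there is one, and may bypass material to any product.

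A sequence has $n-1$ separators; for $m=1$, it has one of each type. The least cost of delivering the products with a sequence is denoted by SEQ.

The first lemma restates the loopless structure found by Kovács et al. (2000) in probabilistic terms. All proofs are collected in Appendix A.

**Lemma 1.** *OPT is the least expected cost of a feasible mixture.*

The second lemma expresses the familiar practice of bypassing as much as possible (cf. Floudas, 1987; Wehe & Westerberg, 1987). Put

$$\nu(I)=1-\sum_p\min_{c\in I}r_p(c).$$

**Lemma 2.** *With the best bypasses, a sequence $T$ costs*

$$\operatorname{cost}(T)=\sum_{I\text{ internal in }T}d(t(I))\,f(I)\,\nu(I).\tag{1}$$

*Moreover, under every feasible mixture,*

$$\nu(I)\le\Pr(I\text{ is contained in no leaf of the plan}).\tag{2}$$

For $m=1$, all nodes are intervals of the list. Hence, SEQ $=V(C)$ can be computed by dynamic programming in the manner of Hendry and Hughes (1972):

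$$V(I)=\min_{t\text{ splits }I}\{d(t)f(I)\nu(I)+V(I')+V(I'')\}.\tag{3}$$

Here $I'$ and $I''$ are the two parts of $I$, and $V$ vanishes on single components.

### 2.2. Generation of a sequence

The difficulties are called *class-wise uniform* if all types of the same class have the same degree of difficulty.

**Algorithm RMS (randomized median sequence).**

*Initialization.* If the difficulties are class-wise uniform, let $\hat d=d$. Otherwise, draw $u$ uniformly from $[0,1)$, and round each $d(t)$ up to the nearest number $\hat d(t)$ of the form $e^{i+u}$ with $i$ an integer.

*Recursion.* Starting from $C$, treat each node $I$ with at least two components as follows, with fresh random choices. Write $W=f(I)$.

1. For each class $j$, let $B_j$ be the least value of $\hat d$ among the types of class $j$ that split $I$. Choose class $j$ with probability $1/(ZB_j)$, where $Z=\sum_i1/B_i$.
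2. The gaps of class $j$ with $\hat d=B_j$ divide $I$ into at least two nonempty blocks. Let $M$ be a block such that the mass $L$ before it and the mass $R$ after it are both at most $W/2$. Write $w=f(M)$.
3. Split $I$ at one of those gaps, immediately before or immediately after $M$. If $L=0$, split after $M$; if $R=0$, split before $M$. Otherwise, split before $M$ with probability $(W/2-R)/w$ and after $M$ with probability $(W/2-L)/w$.

The products play no part in the algorithm. They determine only the bypasses.

**Theorem 1.** *For any single-feed problem with $m$ classes, the sequence generated by algorithm RMS satisfies*

$$\mathbb E\operatorname{cost}(T)\le2e\,m\cdot\mathrm{OPT}.$$

*If the difficulties are class-wise uniform, then $\mathbb E\operatorname{cost}(T)\le2m\cdot\mathrm{OPT}$. In particular, SEQ obeys the same bounds.*

**Corollary.** *Suppose that there are several feed-streams, and that algorithm RMS generates one sequence for each. With suitable bypasses, these sequences reproduce the product-streams of any given network at an expected cost of at most $2em$ times its cost. The factor is $2m$ for class-wise uniform difficulties.*

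The corollary therefore also covers products specified by inequalities.

The closest earlier results concern geometric searching. Bose et al. (2010) build a partition tree from a query distribution alone. They show that, once pruned, it has expected query time $O(H^*+1)$, where $H^*$ is the expected cost of an optimal decision tree; see also Afshani, Barbay and Chan (2017). Their setting corresponds to equal difficulties and fixed $m$, with unspecified constants depending on $m$. Theorem 1 admits arbitrary difficulties, and its constants are explicit and linear in $m$. Its proof charges each separator of the sequence to a separation in an optimal plan, whereas their analysis relies on entropy.

Two ingredients of the algorithm are classical: splitting near a median (Bentley, 1975; Mehlhorn, 1975), and the randomly shifted geometric scale of online bidding (see Chrobak, Kenyon, Noga & Young, 2008).

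### 2.3. Sharpness of the bounds

Let

$$\Gamma=\min_{b>1}\frac{b^2+b}{2\ln b}=4.28\ldots$$

**Theorem 2.** *Let $\varepsilon>0$.*

*(a) For every $m$, there is a problem with one equimolar feed-stream, $2m$ products and all difficulties equal to 1, such that*

$$\frac{\mathrm{SEQ}}{\mathrm{OPT}}\ge\frac1{1-2^{-1/m}}-\varepsilon.$$

*(b) There is a single-feed problem with $m=1$ and two products such that $\mathrm{SEQ}/\mathrm{OPT}\ge\Gamma-\varepsilon$.*

The constant in (a) equals 2 for $m=1$, and it always exceeds $m/\ln2$. The instance in (b) is a two-sided bidding problem, akin to the search on a line studied by Kao, Reif and Tate (1996). Table 1 combines Theorems 1 and 2.

**Table 1.** Supremum of SEQ/OPT over single-feed problems

| | Equal difficulties | Arbitrary difficulties |
|---|---|---|
| One class | exactly 2 | between 4.28 and $2e$ |
| $m$ classes | between $m/\ln2$ and $2m$ | between $m/\ln2$ and $2em$ |

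## 3. Number of separators required for the global optimum

Theorem 1 shows that $n-1$ separators come within a constant factor of the optimum for $m=1$. The next theorem gives the price of removing that factor. Its lower bounds hold for arbitrary networks, including those that recycle or mix streams of different compositions.

**Theorem 3.** *Consider problems with one feed-stream, one ranked list of $n$ components, and any number of products.*

*(a) Every problem has an optimal network with at most $n(n-1)/2$ separators. For every $n$, there is a problem with equal difficulties for which no optimal network has fewer.*

*(b) A super-structure containing an optimal network for every problem has at least $h^2(n-3h-1)$ separators, for each positive integer $h$. There is such a super-structure with $(n^3-n)/6$ separators.*

Taking $h\approx2n/9$ in (b) shows that the minimum is of order $n^3$. The lower bounds use at most $n(n+1)/2$ products.

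The upper bound in (b) comes from the standard structure with one separator for each interval and each gap inside it (cf. Andrecovich & Westerberg, 1985). What is new in (b) is that no use of mixing or recycling can reduce its order.

## 4. Examples

Recursion (3) has been applied to the three single-feed examples of Kovács et al. (2000). Their numbering is retained in Table 2, and the first two cost columns are taken from their paper.

**Table 2.** Costs, with the numbers of separators in parentheses

| Example | Global optimum | Quesada and Grossmann | Best sequence | SEQ/OPT |
|---|---|---|---|---|
| 1 | 12.00 (2) | 12.00 (2) | 16.00 (2) | 1.33 |
| 3 | 54.25 (4) | 55.50 (3) | 57.75 (3) | 1.06 |
| 4 | 330.76 (11) | 388.00 (5) | 360.73 (5) | 1.09 |

### 4.1. Example 1

The feed-stream is $[10,10,10]$, the first product is $[6,4,2]$, and both difficulties are 1. Thus, $\nu(ABC)=0.4$ and $\nu(AB)=\nu(BC)=0.2$. Either sequence costs $30\cdot0.4+20\cdot0.2=16$. The optimal network operates its two separators in parallel, and the proof of Theorem 2(a) carries this effect to its limit.

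### 4.2. Example 3

The best sequence is $ABC/D$, $A/BC$, $B/C$, with loads 20, 7.5 and 3. It is derived in Appendix B.

### 4.3. Example 4

The best sequence is $ABC/DEF$, $A/BC$, $B/C$, $D/EF$, $E/F$. By Eq. (1), it costs

$$2(72.740)+1.5(21.722)+3(14.265)+2.5(30.350)+4(16.000)\approx360.73.$$

Hence, nearly half of the reported improvement from 388.00 to 330.76 is available without any additional separator.

## 5. Conclusions

For one feed-stream, one ranked list and costs proportional to the loads, the advantage of the global optimum over the best sequence is bounded by an absolute constant. With equal difficulties, the saving can approach one half but cannot exceed it. With arbitrary difficulties, its supremum lies between 76% and 82%. Attaining the optimum exactly may raise the number of separators from $n-1$ to $n(n-1)/2$.

The exact constant for arbitrary difficulties remains open. So does the exact constant for general networks with one separator of each type; for $m=1$, Theorem 1 bounds it from above, but Theorem 2 concerns sequences only. Fixed charges and economies of scale are outside the scope of these results.

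## Appendix A. Proofs of Theorems

**Proof of Lemma 1.** A feasible mixture is realized, at its expected cost, by dividing the feed-stream among the plans in proportion to their probabilities.

Conversely, take a network delivering the products, and release a *parcel* $C$ into its feed-stream. At a divider, a parcel takes one outlet at random according to the splitting ratios. At a separator, it breaks into two parcels if the type splits it; otherwise, it leaves intact through the appropriate outlet.

The position of the parcel containing $c$ is a Markov chain on the streams, ending at the products. Let $P_c$ be its substochastic transition matrix and $\alpha$ its initial distribution. The flows of $c$ satisfy $x=f_c\alpha+xP_c$, and iteration gives $x\ge f_c\sum_{i\ge0}\alpha P_c^i$. Thus, the expected number of visits to a stream is at most its flow of $c$ divided by $f_c$.

These numbers are finite, so $c$ reaches a product almost surely. It reaches $p$ with probability at most $r_p(c)$, and equality holds because both sides sum to 1 over $p$. The breakings and the destinations therefore define a feasible mixture.

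Charge $d(t)f(I)$ whenever a parcel $I$ enters a separator of type $t$. The expected total charge is at most the cost of the network. The cost of the plan comprises only the charges at which a parcel breaks, so its expectation is no larger. Since there are finitely many plans, the minimum is attained. ∎

The proof also yields the following fact.

(∗) *The mixture defined by an optimal network is optimal, and almost surely every parcel entering a separator is split by it.*

**Proof of Lemma 2.** The stream at node $I$ contains the same fraction of $f_c$ for all $c\in I$. Let $z_p(I)$ be the total fraction bypassed to $p$ at $I$ and its ancestors. Then $z_p(I)\le\min_{c\in I}r_p(c)$. The load of the separator at $I$ is $f(I)(1-\sum_pz_p(I))$, which is at least $f(I)\nu(I)$.

The minima do not decrease along the tree away from the root. Bypassing their increments gives equality at every node and delivers exactly $r_p(c)$ at leaf $\{c\}$. This proves Eq. (1).

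The probability that $I$ lies in a leaf assigned to $p$ is at most $\min_{c\in I}r_p(c)$. Summing over $p$ proves inequality (2). ∎

The main step towards Theorem 1 is the following estimate. For a type $t$, let $\mathcal B(t)$ be the set of distinct values not exceeding $\hat d(t)$ that $\hat d$ takes on the class of $t$. Let $\sigma(t)$ be their sum.

**Lemma 3.** *Fix the rounding and a type $t$, and run the recursion of algorithm RMS from a set $I$. Let $H(I)$ be the expected sum of $\hat d(t(K))f(K)$ over the generated nodes $K$, including $I$, that are split by $t$. Then*

$$H(I)\le2m\,\sigma(t)f(I).$$

**Proof.** Let $j$ be the class of $t$. For $B\in\mathcal B(t)$, cut the complete list of class $j$ into pieces at all gaps with $\hat d\le B$. If $B<\hat d(t)$, let $Q_B$ be the piece containing the gap of $t$. If $B=\hat d(t)$, let $Q_B=\emptyset$.

For a set $I$ split by $t$, define

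$$\varphi_B(I)=2f(I\setminus Q_B)+s_B(I)f(I\cap Q_B).$$

Here $s_B(I)\in\{0,1,2\}$ is the number of sides of $Q_B$ on which $I$ has a component; the second term is absent if $Q_B$ is empty. For a set not split by $t$, put $\varphi_B(I)=0$. Finally, let

$$\Phi(I)=\sum_{B\in\mathcal B(t)}B\,\varphi_B(I)\le2\sigma(t)f(I).$$

The coefficient of $f_c$ in $\varphi_B(I)$ cannot increase when $I$ is replaced by a subset containing $c$. Hence, for any division of $I$ into $I'$ and $I''$, the *decrease* $\varphi_B(I)-\varphi_B(I')-\varphi_B(I'')$ is nonnegative.

*Claim.* If $t$ splits $I$ and step 1 selects class $j$, then the expected decrease of $\varphi_B$ for $B=B_j$ is at least $W=f(I)$.

Since $t$ splits $I$, we have $B\in\mathcal B(t)$. No gap of class $j$ with a smaller value of $\hat d$ splits $I$. Thus, the blocks in step 2 are the nonempty intersections of $I$ with the pieces at level $B$. Every block other than $I\cap Q_B$ lies entirely on one side of the gap of $t$.

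*Case 1: $M\ne I\cap Q_B$.* By symmetry, suppose that $M$ lies before the gap of $t$. Then $R>0$. For either choice in step 3, the first part $I'$ lies before that gap and is disjoint from $Q_B$, so its coefficients fall from 2 to 0. If $L=0$, then $f(I')=w\ge W/2$. Otherwise,

$$\mathbb E f(I')=L+w\cdot\frac{W/2-L}{w}=\frac W2.$$

In both situations, the expected decrease is at least $W$.

*Case 2: $M=I\cap Q_B$.* A split before $M$ occurs only if $L>0$. It reduces the coefficients of the mass $L$ from 2 to 0, and those of $M$ by at least 1. The decrease is therefore at least $2L+w$. Likewise, a split after $M$ gives at least $2R+w$.

If $L=0$ or $R=0$, the prescribed split gives at least $W$. Otherwise, the two probabilities in step 3 are $\frac12\pm\frac{L-R}{2w}$, and the expected decrease is at least

$$w+L+R+\frac{(L-R)^2}{w}\ge W.$$

This proves the claim.

We now show that $H(I)\le m\Phi(I)$ by induction on $|I|$. If $t$ does not split $I$, both sides vanish. Otherwise, node $I$ itself contributes

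$$\sum_{i=1}^m\frac1{ZB_i}B_iW=\frac{mW}Z$$

to $H(I)$. Class $j$ is selected with probability $1/(ZB_j)$, so the claim shows that the expected decrease of $\Phi$ is at least $W/Z$. Therefore,

$$H(I)\le\frac{mW}Z+m\,\mathbb E[\Phi(I')+\Phi(I'')]\le m\Phi(I).\qquad∎$$

**Proof of Theorem 1.** Fix a plan $\pi$, and denote the type at its internal node $J$ by $t_\pi(J)$. Suppose that a node $I$ of $T$ lies in no leaf of $\pi$. The smallest node $J$ of $\pi$ containing $I$ is then internal, and $t_\pi(J)$ splits $I$. Consequently,

$$\sum_{\substack{I\in T\\ I\text{ in no leaf of }\pi}}d(t(I))f(I)\le\sum_{J\text{ internal in }\pi}\ \sum_{\substack{I\in T,\ I\subseteq J\\ t_\pi(J)\text{ splits }I}}\hat d(t(I))f(I).\tag{A1}$$

Fix $J$ and the rounding. Generate $T$ from the root, but suspend the recursion at every node contained in $J$. The suspended nodes partition $J$, and their subtrees are subsequently generated with fresh random choices. Applying Lemma 3 to each of them bounds the expectation of the inner sum in (A1) by $2m\,\sigma(t_\pi(J))f(J)$.

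For class-wise uniform difficulties, $\sigma(t)=d(t)$. In the general case, $\ln(\hat d(t)/d(t))$ is uniform on $[0,1)$, so $\mathbb E\hat d(t)=(e-1)d(t)$. Hence,

$$\mathbb E\sigma(t)\le(1+e^{-1}+e^{-2}+\cdots)\,\mathbb E\hat d(t)=e\,d(t).$$

The expected left-hand side of (A1) is thus at most $2m$, or $2em$, times the cost of $\pi$.

Finally, draw $\pi$ from an optimal mixture, independently of $T$. By Lemma 2, $\operatorname{cost}(T)$ is at most the average over $\pi$ of the left-hand side of (A1). Lemma 1 completes the proof. ∎

**Proof of the Corollary.** Release one parcel from each feed-stream of the given network, consisting of the components present in that stream. The inequality between flows and expected visits in the proof of Lemma 1 holds with the contributions of the feed-streams added.

This yields one mixture for each feed-stream. Together, these mixtures deliver the given products, and their expected costs sum to at most the cost of the network. The proof of Theorem 1 applies to each, with the components of that feed-stream as the root. ∎

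**Proof of Theorem 2(a).** Let the components be the $n=N^m$ points $c=(c_1,\dots,c_m)$ of $\{0,\dots,N-1\}^m$, each of amount 1. Class $j$ ranks them by $c_j$, with ties broken arbitrarily. The products $j+$ and $j-$ are specified by

$$r_{j+}(c)=\frac{c_j}{m(N-1)},\qquad r_{j-}(c)=\frac{N-1-c_j}{m(N-1)}.$$

Choose $j$ and $k\in\{1,\dots,N-1\}$ uniformly. With one separation, send the components with $c_j\ge k$ to $j+$ and the others to $j-$. This mixture is feasible, so $\mathrm{OPT}\le n$.

For a set $I$, let $\ell_j=\max_Ic_j-\min_Ic_j+1$ and $v=|I|/n$. Since $\prod_j\ell_j\ge|I|$, the inequality of the arithmetic and geometric means gives

$$\nu(I)=\frac{\sum_j(\ell_j-1)}{m(N-1)}\ge\frac{|I|^{1/m}-1}{N}=v^{1/m}-\frac1N.$$

Both sides vanish for single components.

In any sequence, the nodes of depth $i$ and the leaves of smaller depth partition $C$ into at most $2^i$ sets. By convexity, the sum of $v^{1+1/m}$ over these sets is at least $2^{-i/m}$. Eq. (1) therefore gives, for every $q$,

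$$\frac{\mathrm{SEQ}}{n}\ge\sum_{i=0}^{q}\left(2^{-i/m}-\frac1N\right).$$

It suffices to take first $q$ and then $N$ large. ∎

**Proof of Theorem 2(b).** Let $\theta>1$, $n=2N+1$ and $X=\theta^N$. The middle component has amount 1, and all others have amount $\delta$. On each side of the middle component, number the gaps $1,\dots,N$ from the outside inwards, and give gap $i$ the difficulty $\theta^i$.

Choose a random gap by selecting a side uniformly and then an index with

$$\Pr(\text{index}>i)=\theta^{-i}\qquad(0\le i<N).$$

Send the components before this gap to the first product and the others to the second. The products are defined so that this mixture is feasible. The expected difficulty of the gap is $N(\theta-1)+1$, so

$$\mathrm{OPT}\le(1+2N\delta)\bigl(N(\theta-1)+1\bigr).\tag{A2}$$

For an interval $I$, $\nu(I)$ is the probability that the random gap splits $I$.

In an arbitrary sequence, follow the nodes containing the middle component. Let $\lambda$ and $\rho$ be the difficulties of the innermost gaps used so far on the two sides, with $\lambda=\rho=1$ initially. While both are less than $X$, the current node has $\nu=(1/\lambda+1/\rho)/2$. A separation replacing $\lambda$ by $x>\lambda$ then costs at least $(x/\lambda+x/\rho)/2$. Define

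$$\Psi(\lambda,\rho)=\Gamma\ln(\lambda\rho)+\tfrac12\max(\lambda/\rho,\rho/\lambda).$$

We claim that

$$\frac x\lambda+\frac x\rho\ge\Psi(x,\rho)-\Psi(\lambda,\rho).\tag{A3}$$

Put $\xi=x/\lambda>1$. Then (A3) is equivalent to $S\ge\Gamma\ln\xi$, where

$$S=\xi+\frac x\rho-\frac12\max\left(\frac x\rho,\frac\rho x\right)+\frac12\max\left(\frac\lambda\rho,\frac\rho\lambda\right).$$

By the definition of $\Gamma$, we have $\xi+\sqrt\xi\ge\Gamma\ln\xi$.

If $x\ge\rho$, then $S\ge\xi+\frac12(x/\rho+\rho/\lambda)\ge\xi+\sqrt\xi$, as required.

If $x<\rho$, put $y=\rho/x$. Then

$$S=\xi+\frac1y+\frac{y(\xi-1)}2\ge\xi+\sqrt{2(\xi-1)}.$$

For $\xi\ge2$, this is again at least $\xi+\sqrt\xi$. For $\xi<2$, use $\xi\ge e\ln\xi$ and

$$\sqrt{2(\xi-1)}\ge\sqrt{2\ln\xi}\ge\sqrt{2/\ln2}\,\ln\xi.$$

Since $e+\sqrt{2/\ln2}>4.4>\Gamma$, inequality (A3) follows. Its mirror image holds for separations on the other side.

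The middle component is eventually isolated, so one of $\lambda$ and $\rho$ reaches $X$. Sum (A3) up to the first such step, and let the other value then be $X/z$. We obtain

$$2\,\mathrm{SEQ}\ge2\Gamma\ln X+\left(\frac z2-\Gamma\ln z\right)-\frac12.$$

The expression in parentheses is at least $\Gamma(1-\ln(2\Gamma))>-5$. Hence, $\mathrm{SEQ}\ge\Gamma N\ln\theta-3$.

Take $\delta=N^{-2}$ and compare with (A2). As $N\to\infty$, the resulting lower bound on SEQ/OPT tends to $\Gamma\ln\theta/(\theta-1)$. This tends to $\Gamma$ as $\theta\to1$. ∎

One more observation is needed to count separators in arbitrary networks.

**Lemma 4.** *Suppose that, in the mixture defined by an optimal network, each product receives only one particular set as a leaf. If a separator outlet emits a leaf $I$ with positive probability, then it emits no other set with positive probability.*

**Proof.** By (∗), a parcel that is a leaf enters no further separator. Thus, a path leads from the outlet to the product of $I$ through mixers and through divider outlets with positive splitting ratios. Any parcel leaving this outlet follows that path with positive probability. It then becomes a leaf assigned to the same product, so it equals $I$. ∎

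In the remaining proofs, $(a,b]$ denotes the interval $\{a+1,\dots,b\}$, and gap $k$ lies between components $k$ and $k+1$. A *product with interval $I$ and weight $y$* has recovery $y$ on $I$ and recovery 0 elsewhere. Under a feasible mixture, every leaf assigned to it is contained in $I$.

**Proof of Theorem 3, upper bounds.** Take an optimal mixture. Let $x_{akb}$ be the probability that $(a,b]$ is a node split at gap $k$, and let $y_{I,p}$ be the probability that $I$ is a leaf assigned to $p$. With one unit vector $\mathbf e_I$ for each interval,

$$\mathbf e_C+\sum_{a<k<b}x_{akb}\bigl(\mathbf e_{(a,k]}+\mathbf e_{(k,b]}-\mathbf e_{(a,b]}\bigr)=\sum_{I,p}y_{I,p}\,\mathbf e_I.\tag{A4}$$

Keep $y$ fixed. Every nonnegative solution $x$ of (A4) defines a network delivering the products. For each interval, a mixer collects the streams with that set of components, all of which have the same composition. A divider then distributes the fractions $x_{akb}$ and $y_{I,p}$ of the feed amounts. This network has one separator for each positive $x_{akb}$, and its cost is linear in $x$ with positive coefficients.

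The original $x$ has cost OPT. There are $\binom{n+1}3=(n^3-n)/6$ triples, which proves the upper bound in (b).

The columns of (A4) lie in the kernel of the linear map sending $\mathbf e_I$ to the indicator vector of $I$. This map is onto $\mathbb R^n$, so its kernel has dimension $n(n+1)/2-n=n(n-1)/2$. A basic optimal solution of (A4) has at most this many positive entries, which proves the upper bound in (a). ∎

**Proof of Theorem 3(a), lower bound.** Let $f_c=2^{-c}$, and let all difficulties be 1. Cut the list at each gap independently with probability $1/2$, and let $y_{ab}>0$ be the probability that $(a,b]$ is one of the resulting blocks. Introduce a product $P_{ab}$ with interval $(a,b]$ and weight $y_{ab}$. Write $G_a=f((a,n])$.

A plan with leaves $(a_0,a_1],\dots,(a_s,n]$, where $a_0=0$, costs at least

$$G_{a_0}+\dots+G_{a_{s-1}}.$$

Equality holds exactly when it detaches the leaves one at a time from the front. To see this, suppose that the first child of some node is divided further into $U$ and $U'$, in that order, and let $U''$ be the second child. Detaching $U$ first changes the cost by $f(U'')-f(U)$. This is negative because each component outweighs all later ones together.

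Consider any feasible mixture, and let $S_a$ be the event that some leaf has the form $(a,\cdot\,]$. This event occurs whenever component $a+1$ is assigned to a product $P_{ab}$. Hence,

$$\Pr(S_a)\ge\sum_by_{ab}.\tag{A5}$$

The last leaf is assigned to $P_{an}$ with probability $y_{an}$, and in that case $G_{a_s}\le G_a$. The expected cost is therefore at least

$$\sum_{a<n}G_a\Pr(S_a)-\mathbb EG_{a_s}\ge\sum_{a<b<n}y_{ab}G_a.$$

Detaching the random blocks from the front attains this value. Thus, every optimal mixture detaches its leaves from the front and has equality in (A5) for all $a$. In particular, a leaf beginning at $a$ is assigned to a product beginning at $a$.

For $0<b<n$, the probability that a leaf ends at $b$ is now $\Pr(S_b)=1/2=\sum_ay_{ab}$. This is also the probability that component $b$ is assigned to a product ending at $b$, an event which forces a leaf to end at $b$. The two events therefore coincide almost surely. It follows that $P_{ab}$ receives only the leaf $(a,b]$, and it does so with probability $y_{ab}>0$.

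In an optimal network, each of the $n(n-1)/2$ leaves $(a,b]$ with $b<n$ consequently emerges from a top outlet with positive probability. By Lemma 4, these outlets are all different. ∎

**Proof of Theorem 3(b), lower bound.** Fix $k$ with $h+1\le k\le n-2h-1$. We construct a problem for which every optimal network has at least $h^2$ separators of type $k$. Summing over the $n-3h-1$ values of $k$ then proves the bound.

*Construction.* Call the components

$$k-h,\quad k,\quad k+1,\quad k+h+1,\quad k+2h+1$$

*major*, and give them the amounts $8,1,1,2,4$, respectively. All other components have amount $\delta$. Let the gaps $a$, $b$ and $g$ range over

$$k-h\le a\le k-1,\qquad k+1\le b\le k+h,\qquad k+h+1\le g\le k+2h.$$

A gap $g$ in the last range has difficulty $1+\delta g$. Every other gap has difficulty 1.

Introduce one product for each interval of the forms

$$(0,a],\quad(a,k],\quad(k,b],\quad(b,g],\quad(g,n].\tag{A6}$$

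Its weight is the probability that the interval occurs when $a$, $b$ and $g$ are independent and uniform. Every product contains exactly one major component. Thus, the major components lie in five different leaves under any feasible mixture.

*Shape of the optimal plans.* First put $\delta=0$ in the cost function. If the five leaves have depths $D_1,\dots,D_5$, the cost is

$$8D_1+D_2+D_3+2D_4+4D_5.$$

Kraft's inequality gives $\sum_i2^{-D_i}\le1$. By Gibbs' inequality, the cost is at least 30, with equality only for the depths $(1,4,4,3,2)$. For these depths the Kraft sum is 1, so there are no further leaves. The plan then splits at some $a$, then at some $g$, then at some $b$, and finally at $k$. A feasible mixture of such plans exists by construction.

The feasible mixtures form a polytope independent of $\delta$, and the cost at each of its finitely many vertices is continuous in $\delta$. Hence, for sufficiently small $\delta>0$, every optimal mixture is also optimal for $\delta=0$. Fix such a $\delta$. An optimal mixture then consists of plans of the shape just described.

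*Distribution of the gaps.* Consider a major component. The leaf containing it is the only leaf assigned to the products containing it. Summing the recoveries of those products shows that this leaf has the same expected number of components as the interval of its product. Since the leaf is contained in that interval, the two are equal almost surely.

Therefore, each leaf in (A6) goes to its own product, $a$ is uniform, and the pair $(b,g)$ is uniform. Conversely, any joint distribution with these two marginals is feasible.

With $F_i=f((0,i])$, the cost of a plan is

$$F_n+(1+\delta g)(F_n-F_a)+(F_g-F_a)+(F_b-F_a).$$

Its expectation depends on the joint distribution only through the term $-\delta\,\mathbb E[gF_a]$. Both $a$ and $g$ are uniform on $h$ values, and $F_a$ is strictly increasing. By the strict rearrangement inequality, $\mathbb E[gF_a]$ is largest only when $g=a+2h+1$ almost surely. In an optimal mixture, $(a,b)$ is consequently uniform on all $h^2$ pairs.

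*Counting.* In an optimal network, for each pair $(a,b)$, some separator of type $k$ emits the two leaves $(a,k]$ and $(k,b]$ with positive probability. By Lemma 4, the top outlet of that separator determines $a$, and its bottom outlet determines $b$. Hence, there are at least $h^2$ separators of type $k$. ∎

## Appendix B. Step-by-step illustration of algorithm RMS

In Example 3, the feed-stream is $[15,20,10,15]$, and the difficulties are 2.5, 3 and 1.5. Suppose that the shift is $u=0$, so that the rounded difficulties are $e$, $e^2$ and $e$.

1. At the root, the blocks are $A$, $BC$ and $D$, with masses 15, 30 and 15. The median block is $BC$, and the separations $A/BCD$ and $ABC/D$ are equally likely. Suppose that the latter is drawn.
2. At node $ABC$, the blocks are $A$ and $BC$. The median block is $BC$ and $R=0$, so $A/BC$ is selected.
3. At node $BC$, only $B/C$ remains.

The products enter only at this point. Their recoveries are $(\frac13,\frac12,\frac25,\frac23)$ and $(\frac23,\frac12,\frac35,\frac13)$, which give $\nu(ABCD)=\frac13$, $\nu(ABC)=\frac16$ and $\nu(BC)=\frac1{10}$. The loads are 20, 7.5 and 3, and the cost is

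$$1.5\cdot20+2.5\cdot7.5+3\cdot3=57.75.$$
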